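\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Xk}{\widetilde{\mathbf{X}}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\xk}{\widetilde{\mathbf{x}}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\Uk}{\widetilde{\mathbf{U}}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Sh}{\widehat{\mathcal{S}}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\fdr}{\mathrm{FDR}}
\newcommand{\fdp}{\mathrm{FDP}}
\newcommand{\tpp}{\mathrm{TPP}}
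\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\epsilon}

\title{Knockoffs without a covariate model, for compressible responses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model-X knockoffs control the false discovery rate (FDR) when the distribution $P_X$ of the features is known, an assumption usually defended by pointing to unlabeled data. We show that, for a feature statistic fixed in advance, unlabeled data can serve this purpose with no model or estimate of $P_X$, provided that the conditional law of the response has a short approximate description. Given $N$ i.i.d.\ rows of which $n$ are labeled, we construct knockoffs with a finite-sample FDR bound for every $P_X$. The inflation is governed by the index of resolvability of the response at sample size $N$, as though all rows had been labeled. Averaged over any prior chosen in advance, the power is nearly that of the best exact knockoff mechanism for the true $P_X$, or higher. For a family of $e^d$ responses, and alternatives with at least $k$ relevant features, a pool of order $n\max\{1,d/(\alpha k)\}$ rows suffices to nearly match the FDR and average power of exact knockoffs at level $\alpha$. Under mild restrictions on the parameters, this order is necessary in the worst case for every selection procedure. For sparse linear and logistic models with bounded features and coefficients, order $n\log(pn)$ rows suffice, however the $p$ features depend on each other. The construction is not computationally efficient, and if one-way functions exist then no polynomial-time procedure has the same guarantees in general.
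\end{abstract}

\section{Introduction}

In many studies the explanatory variables are plentiful and the outcome is scarce. A biobank may hold millions of genotypes, while an expensive assay has been run on a few thousand of the donors. The scientist wants to know which of the features $X_1,\dots,X_p$ influence the outcome $Y$, and wants the reported set $\Sh$ to have a small false discovery rate \citep{BH},
\[
\fdr=\E\left[\frac{|\Sh\cap\cH_0|}{|\Sh|\vee1}\right],
\]
where $\cH_0$ is the set of null features. This paper asks what the unlabeled rows are worth for that task.

The model-X knockoffs of \citet{CFJL} give an answer in the limit of unlimited unlabeled data. If the distribution $P_X$ of the features is known, the FDR can be controlled using any measure of feature importance. \citet{BCS} made the answer quantitative. They showed that estimated conditional distributions of $X_j$ given $X_{-j}$ suffice if their Kullback--Leibler (KL) errors, summed over the $n$ labeled rows, are small. For a Gaussian graphical model of degree $s$, this is achieved with $N\gg ns\log^2p$ unlabeled rows. They also showed that the KL condition cannot be dropped if a guarantee is to cover all procedures, and they asked what can be said when the analyst commits to a statistic, such as a random forest importance or a tuned lasso.

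The difficulty with the KL condition is that it calls for errors of order $o(1/n)$ in high dimensions, which requires an essentially correct model for $X$. Later work has changed what is assumed about $P_X$, but still restricts it. \citet{HJ} obtain exact control within parametric families by conditioning on a sufficient statistic. \citet{RANK,ARK} and \citet{FGLX} obtain asymptotic control under conditions on the statistic and on the features. The last two papers treat marginal correlations and regression coefficients, and need either a close coupling with exact knockoffs or matched moments, along with weak dependence. Doubly robust tests \citep{SP,Niu} and semi-knockoffs \citep{Semi} rely on regressing each feature on the others. Validity of knockoffs for an unknown $P_X$ and a well-specified response is listed as an open direction in the survey \citep{Survey}. Some assumption is unavoidable: by \citet{SP}, no nontrivial test of conditional independence exists if both $P_X$ and the law of $Y\mid X$ are unrestricted.

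Here we show that, once the statistic is fixed, \emph{nothing} needs to be assumed about $P_X$. The price is paid in the description length of the response, and it is paid with unlabeled rows. Suppose that $n$ of $N$ i.i.d.\ rows are labeled, and that the law of $Y\mid X$ belongs to a known family of size $e^d$. We construct knockoffs for which the knockoff+ filter at level $q$, with its usual ``$+1$'' replaced by any $c\ge1$, satisfies
\[
\fdr\le q\left(1+\eps+O\Big(\frac{nd}{\eps cN}\Big)\right)\qquad\text{for every }P_X,
\]
where $\eps\in(0,1]$ is a chosen tolerance. The statistic can be any black box with the flip-sign property. The dimension $p$ does not appear, and $d$ may be far larger than $n$, so the response need not be learnable from the labels. Theorem~\ref{thm:fdr} gives the general bound, which also allows approximation error. Theorem~\ref{thm:power} shows that, for any design criterion chosen in advance, including average power, these knockoffs do nearly as well as the best exact knockoff mechanism for the true $P_X$, or better.

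When $k$ features are relevant, the offset $c$ can be a small multiple of $k$ at little cost in power. What matters is then the description length \emph{per relevant feature}: a ratio $N/n$ of order $d/(\alpha k)$ suffices at level $\alpha$. Theorem~\ref{thm:lower} gives a matching worst-case lower bound for all selection procedures. For sparse linear or logistic regression with bounded features and coefficients, a logarithmic number of unlabeled rows per label is therefore as good as knowing $P_X$, in terms of FDR and average power.

These results concern information, and our construction is an exhaustive search. Under a standard cryptographic assumption this cannot be repaired in general (Proposition~\ref{prop:hard}). Section~\ref{sec:convex} gives a convex alternative with a weaker power guarantee.

The method makes no attempt to achieve exchangeability. We condition on the pool of all $N$ feature vectors, so that the labeled rows become a simple random sample from a known population. Any proposed set of knockoffs for the pool can then be audited against synthetic responses. The main point is that exact knockoffs, which we cannot construct, pass the audit for exponentially many responses at once. This follows from a new exponential bound on the false discovery proportion, whose strength grows with $c$. A search among the knockoffs that pass therefore finds something at least as good as exact ones.

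Several ingredients have precedents. Synthetic responses on real covariates were used as a diagnostic in \citep{CFJL}, and \citet{Pan} use adversarial responses to recalibrate a given test. Pooling labeled and unlabeled rows appears in \citep{HJ}. That fooling a bounded class of tests is easier than learning a distribution is the theme of outcome indistinguishability \citep{OI}. To our knowledge, neither the comparison with exact knockoffs for arbitrary $P_X$ nor its sample complexity was known.

\section{Knockoffs without a covariate model}

Let $\cX=\cX_1\times\dots\times\cX_p$ be a product of Borel subsets of $\R$. We observe $N$ i.i.d.\ rows from an unknown distribution $P_X$ on $\cX$. The first $n\le N$ rows form the matrix $\X$ and carry labels $\Y$. Given the features, the labels are independent, with $\Y_i\sim f(\cdot\mid\X_{i,*})$. We call such a kernel $f$ a \emph{response}, and write $\Y\sim f(\X)$. Throughout,
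\[
B=\lfloor N/n\rfloor\ge N/(2n).
\]

A response \emph{ignores} feature $j$ if $f(\cdot\mid x)$ does not depend on $x_j$. We write $\cH(f)$ for the set of ignored features, and take $\cH_0=\cH(f)$ unless stated otherwise. An ignored feature is independent of $Y$ given the other features. The converse holds under the usual identifiability conditions, for instance for discrete features with full support. For any set $H$, let $\fdp_H=|\Sh\cap H|/(|\Sh|\vee1)$. The true positive proportion $\tpp$ is the fraction of non-null features that are selected, and the power is $\E[\tpp]$.

\subsection{Exact knockoffs and the knockoff filter}

An \emph{exact mechanism} for $P_X$ is a conditional law for $\widetilde X$ given $X$ such that, when $X\sim P_X$, the law of $(X,\widetilde X)$ is unchanged by swapping any pair $X_j,\widetilde X_j$. Applying it independently to each row gives a knockoff matrix $\Xk$ \citep{CFJL}.

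We fix a statistic $W=w(\X,\Xk,\Y)\in\R^p$ with the \emph{flip-sign property}: swapping the columns $\X_j$ and $\Xk_j$ changes the sign of $W_j$ and leaves the other coordinates alone.\footnote{The statistic may use an independent random seed, with the property holding for each seed. Expectations over $\Y$ then include the seed.} For a level $q>0$ and an \emph{offset} $c\ge1$, the filter selects $\Sh=\{j:W_j\ge T\}$, where
\begin{equation}\label{eq:filter}
T=\min\Big\{t\in\{|W_1|,\dots,|W_p|\}\setminus\{0\}:\ c+\#\{j:W_j\le-t\}\le q\cdot\#\{j:W_j\ge t\}\Big\}
\end{equation}
and $\min\emptyset=\infty$. The case $c=1$ is the knockoff+ filter of \citet{BC}.

With exact knockoffs, the distribution of $W$ is invariant under sign changes of its null coordinates, and this implies $\fdr\le q$. We need a stronger consequence, proved in Appendix~\ref{app:main}. Fix a tolerance $\eps\in(0,1]$ and set
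\[
\lambda=\eps c/7 .
\]

\begin{lemma}\label{lem:mgf}
Suppose that the distribution of $W$ is unchanged by flipping the signs of any subset of the coordinates in $H$. Then the filter \eqref{eq:filter} satisfies $\E[\fdp_H]\le q$ and
\[
\E\exp\Big\{\lambda\Big(\frac{\fdp_H}{q}-1-\eps\Big)\Big\}\le1 .
\]
\end{lemma}

\subsection{Auditing a knockoff table}

Shuffle all $N$ feature vectors uniformly at random, and call the resulting matrix $\U\in\cX^N$ the \emph{pool}. It does not reveal which rows are labeled. A \emph{table} $\Uk\in\cX^N$ assigns a knockoff row to each row of the pool. Tables are always computed from $\U$ and independent randomness alone. The knockoff matrix $\Xk$ consists of the rows of $\Uk$ at the labeled positions.

For a function $\phi(\x,\xk)$ of $n$ rows and their knockoffs, its \emph{pool average} is
\[
\overline\phi(\U,\Uk)=\frac{(N-n)!}{N!}\sum_I\phi(\U_I,\Uk_I),
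\]
where $I$ runs over ordered $n$-tuples of distinct row indices.

Before seeing the data, choose a countable \emph{dictionary} of responses $f_a$, with code lengths $\ell_a$ satisfying $\sum_ae^{-\ell_a}\le1$. A family of at most $e^d$ responses can be coded with $\ell_a=d$. Each entry defines a score
\begin{equation}\label{eq:psi}
\psi_a(\x,\xk)=\log\E_{\Y\sim f_a(\x)}\exp\Big\{\lambda\Big(\frac{\fdp_{\cH(f_a)}}{q}-1-\eps\Big)\Big\},
\end{equation}
where the filter is run on $(\x,\xk,\Y)$. The score is large if the filter makes too many false discoveries on labels simulated from $f_a$. Fix $\eta\in(0,1)$.

\begin{definition}
A table \emph{passes the audit} if
\begin{equation}\label{eq:audit}
\overline\psi_a(\U,\Uk)\le\frac{\ell_a+\log(1/\eta)}{B}\qquad\text{for every }a.
\end{equation}
\end{definition}

The audit involves neither $P_X$ nor the real labels. Some table always passes, since $\Uk=\U$ gives $W=0$ and $\psi_a<0$.

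\subsection{Choosing a table}

Among the tables that pass, we take one that maximizes a criterion $\Psi(\U,\Uk)$, and call the result \emph{audited knockoffs}.\footnote{The maximum is attained if $\cX$ is finite, and none of our bounds depends on $|\cX|$. In general, for a bounded Borel criterion, take a universally measurable selection within an arbitrarily small tolerance of the supremum \citep[Prop.~7.50]{BS}. That tolerance is then lost in Theorem~\ref{thm:power}. The corollaries leave room for it.} One choice is the distance between the features and their knockoffs, as in the usual constructions. Another is the power itself. Given a prior $\nu$ on responses with at least one non-null feature, let
\[
\Psi_\nu=\overline\phi_\nu,\qquad\text{where}\quad\phi_\nu(\x,\xk)=\int\E_{\Y\sim g(\x)}[\tpp]\,d\nu(g).
\]
The prior only directs the search. It plays no part in FDR control.

\section{FDR control results}

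\subsection{Measuring the complexity of the response}

Let $f$ be the true response, which need not be in the dictionary. Define
\begin{equation}\label{eq:kappa}
\kappa=\inf_{a:\ \cH(f_a)\supseteq\cH_0}\left\{n\,\E_{X\sim P_X}\KL\big(f(\cdot\mid X)\,\big\|\,f_a(\cdot\mid X)\big)+\frac{\ell_a+\log(1/\eta)}{B}\right\}.
\end{equation}
Apart from the term in $\eta$ and a factor of at most two, $\kappa/n$ equals
\[
\inf_a\big\{\E\,\KL(f\,\|\,f_a)+\ell_a/N\big\},
\]
taken over the entries that ignore the nulls. This is the index of resolvability of \citet{BaCo}, the standard bound on the error of estimating $f$ from $N$ \emph{labeled} observations. We have only $n$ labels, and we never estimate $f$. A good approximation $f_a$ has to exist, but we do not have to identify it.

\subsection{FDR control guarantee}

The proofs for this subsection and the next are in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:fdr}
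Suppose that the table is computed from the pool and always passes the audit for the statistic $W$. Then for every $P_X$, every response $f$ and all $n\le N$, the filter \eqref{eq:filter} satisfies
\[
\fdr\le q\left(1+\eps+\frac{7\kappa}{\eps c}\right).
\]
The same holds with any set of features in place of $\cH_0$, both in the FDR and in \eqref{eq:kappa}.
\end{theorem}

In particular, the ordinary knockoff+ filter has FDR close to $q$ when $\kappa\ll\eps\ll1$. If $\kappa$ is not small, an offset $c\ge7\kappa/\eps^2$ gives $\fdr\le q(1+2\eps)$. Dividing the nominal level by $1+2\eps$ then gives exact control.

The bound of \citet{BCS} depends on $n$ times the error of an estimate of $X_j\mid X_{-j}$, and holds for all statistics. Theorem~\ref{thm:fdr} depends on $n$ times the resolvability of $Y\mid X$, and holds for the audited statistic. There is no conflict with their lower bound, where the offending test is built after the knockoff mechanism and with knowledge of its errors. An audited table may be far from exchangeable, and a statistic that was not audited could exploit this.

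\subsection{Does the audit leave any power?}

Theorem~\ref{thm:fdr} is also satisfied by the useless table $\Uk=\U$. The next result shows that audited knockoffs compete with an analyst who knows $P_X$.

\begin{theorem}\label{thm:power}
Fix any $P_X$ and any exact mechanism for it, and let $\Uk^*$ be obtained by applying that mechanism independently to each row of the pool. Let $\Uk$ be the audited table for a criterion $\Psi$. Use the same $W$, $q$ and $c$ with both tables.
\begin{enumerate}
\item[(a)] With probability at least $1-\eta$, the table $\Uk^*$ passes the audit, and hence $\Psi(\U,\Uk)\ge\Psi(\U,\Uk^*)$.
\item[(b)] If $\Psi=\Psi_\nu$, then the $\nu$-average power of audited knockoffs is at least that of the exact knockoffs minus $\eta$.
\item[(c)] Fix a set $\mathcal G$ of at most $e^{d}$ responses and targets $(t_g)_{g\in\mathcal G}$. There is a criterion, not depending on $P_X$, with the following property. If the exact knockoffs satisfy $\Prob_g(\tpp<t_g)\le e^{-\tau}$ for some $\tau>0$ and all $g\in\mathcal G$, then audited knockoffs satisfy
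\[
\Prob_g(\tpp<t_g)\le2\eta+\frac1\tau\Big(\log2+\frac{d+\log(1/\eta)}{B}\Big)\qquad\text{for all }g\in\mathcal G .
\]
\end{enumerate}
\end{theorem}

Part (a) also lets us keep the original model-X guarantee. Start from the knockoffs of any working mechanism, and replace them by audited knockoffs only if they fail the audit. Theorem~\ref{thm:fdr} applies whether or not the working mechanism is right. If it is exact, it is kept with probability at least $1-\eta$, so $\fdr\le q+\eta$ for every response, however complex.

We now compare with the standard knockoff+ filter, whose offset is one.

\begin{corollary}\label{cor:main}
Fix $\alpha\in(0,1)$, $\eps\in(0,1]$, and a prior $\nu$ on responses with at least $k$ non-null features. Use audited knockoffs with
\[
q=(1+\eps)\alpha,\qquad c=1+\eps^2\alpha k,\qquad\eta=\eps/2,\qquad\Psi=\Psi_\nu .
\]
Then the following hold for every $P_X$.
\begin{enumerate}
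\item[(i)] The $\nu$-average power is at least that of knockoff+ at level $\alpha$, with the same statistic and any exact mechanism for $P_X$, minus $2\eps$.
\item[(ii)] $\fdr\le(1+5\eps)\alpha$ whenever $\kappa\le\eps^4\alpha k/7$. For a dictionary of at most $e^d$ responses with $\ell_a=d$, this covers all its members as soon as
\begin{equation}\label{eq:N}
\Big\lfloor\frac Nn\Big\rfloor\ge\frac{7}{\eps^4}\cdot\frac{d+\log(2/\eps)}{\alpha k}.
\end{equation}
\end{enumerate}
\end{corollary}

\subsection{A lower bound on FDR}\label{sec:lower}

The order $nd/(\alpha k)$ in \eqref{eq:N} cannot be improved by any method. The reason is that, among $e^d$ responses, one may agree by chance with the effects of about $nd/N$ features on the entire pool. No procedure can then tell whether those features matter.

Let $\mathcal L_{p,k}$ be the family of linear models $Y=\beta^\top X+\mathcal N(0,\sigma^2)$ on $\{-1,0,1\}^p$ in which at most $k$ coefficients equal one and the others are zero. A \emph{procedure} is any randomized map from the $N$ rows and $n$ labels to a selected set.

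\begin{theorem}\label{thm:lower}
Let $\alpha\in(0,1)$, $2/\alpha\le k\le n/12$ and $N\ge n$. Let $\sigma>0$ satisfy $\Phi(-1/\sigma)\le\alpha/400$, where $\Phi$ is the standard normal distribution function. In each case below there are a distribution $P_0$ and a response $g\in\cF$ with $k$ non-null features, at which exact knockoff+ at level $\alpha$, with a suitable statistic, has power at least $0.84$. Moreover, every procedure with power at least $1/2$ at $(P_0,g)$ obeys the stated bound.
\begin{enumerate}
\item[(a)] If $d\ge\max\{24N/n,\,2\log(66k)\}$, then for some $p$ and some $\cF\subseteq\mathcal L_{p,k}$ with $|\cF|\le e^d$,
\[
\sup_{P_X}\ \max_{f\in\cF}\ \fdr\ \ge\ \frac1{16}\min\Big\{1,\frac{nd}{48Nk}\Big\}.
\]
\item[(b)] If $N\le\frac n{12}\log\frac{p}{66k^2}$, then for $\cF=\mathcal L_{p,k}$,
\[
\sup_{P_X}\ \max_{f\in\cF}\ \fdr\ \ge\ \frac18 .
\]
\end{enumerate}
\end{theorem}

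The proof is in Appendix~\ref{app:more}. To compare the two bounds, let $\alpha<1/24$, $2/\alpha\le k\le n/12$ and $d\ge2\log(66k)$. Ask for $\fdr\le1.5\alpha$ over all $P_X$ and a given family of $e^d$ responses, with average power within $0.2$ of exact knockoff+ at alternatives with $k$ non-null features. Corollary~\ref{cor:main}, with $\eps=0.1$, achieves this with
\[
N\asymp n\max\Big\{1,\frac d{\alpha k}\Big\}.
\]
Theorem~\ref{thm:lower}(a) shows that this order is necessary in the worst case. (If its condition $d\ge24N/n$ fails, then $N>nd/(12\alpha k)$ already.) The constants in both directions are universal.

There is also a computational obstruction, proved in Appendix~\ref{app:more}.

\begin{proposition}\label{prop:hard}
Assume that one-way functions exist, and fix $\alpha\in(0,1)$. For each $n$ there are a family of at most $2^n+1$ efficiently computable responses on $n+\lceil1/\alpha\rceil$ binary features, a member $g$, and a distribution $P_0$, with the following properties as $n\to\infty$. Exact knockoff+ at level $\alpha$, with a suitable statistic, has power tending to one at $(P_0,g)$. Every polynomial-time procedure that uses $N=\mathrm{poly}(n)$ rows and has power at least $1/2$ at $(P_0,g)$ has $\fdr\ge1/4-o(1)$ for some $P_X$ and some member of the family.
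\end{proposition}

For this family, Corollary~\ref{cor:main} applies with $N=O(n^2)$.

\section{Examples}

\subsection{Sparse regression with arbitrary dependence}

Let $b_1,\dots,b_L:\cX\to[-1,1]$ be fixed functions. Suppose that $Y\mid X$ is logistic, or Gaussian with known variance $\sigma^2>0$, with linear predictor
\begin{equation}\label{eq:glm}
\sum_{l=1}^L\beta_lb_l(x),\qquad\|\beta\|_0\le s,\quad\|\beta\|_\infty\le M .
\end{equation}
The $b_l$ may be the features themselves, spline functions, interactions, or leaves of decision trees. We count a feature as null if no term with $\beta_l\ne0$ depends on it.

\begin{corollary}\label{cor:glm}
There are a dictionary and a constant $C$, the latter depending only on $M$ and $\sigma$, such that if
\[
N\ge\frac{C}{\alpha\eps^4}\cdot\frac sk\cdot n\log\frac{2LN}{\eps},
\]
then the procedure of Corollary~\ref{cor:main} has $\fdr\le(1+5\eps)\alpha$ for every $P_X$ and every response \eqref{eq:glm}, as well as the power guarantee (i).
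\end{corollary}

The proof is in Appendix~\ref{app:more}. For a $k$-sparse linear predictor we have $L=p$ and $s=k$. For fixed $\alpha$ and $\eps$, the requirement is then
\[
N\gtrsim n\log(pn),
\]
whatever the value of $k$. The same holds for $O(k)$ interactions of bounded order among genotypes. There is no condition on signal strength, on the eigenvalues of the design, or on the dependence between features, and the statistic may be a random forest or a cross-validated lasso. Theorem~\ref{thm:lower}(b) shows that, when $p\ge k^3$, the factor $\log p$ cannot be removed from a result that covers all statistics and priors.

\subsection{One table for all short programs}

A table can be audited for many analyses $A=(W,q,c,\eps)$ at once. Give countably many analyses code lengths $\ell'_A$ with $\sum_Ae^{-\ell'_A}\le1$, and impose \eqref{eq:audit} for each, with $\eta e^{-\ell'_A}$ in place of $\eta$. Theorem~\ref{thm:power} still holds, by a union bound. Theorem~\ref{thm:fdr} holds for each analysis, with $\kappa$ increased by $\ell'_A/B$.

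For finite-valued data, we may let both the responses and the analyses range over all programs in a prefix-free language that compute such objects. The result is a single construction with the following property. For every $P_X$, and every response and analysis whose programs have $b$ bits in total,
\[
\fdr\le q\left(1+\eps+\frac{14\,n\,(b+\log(1/\eta))}{\eps cN}\right).
\]
In principle, then, neither a model class nor a statistic has to be named when the table is built. The analysis must still be chosen without looking at the labeled sample.

\subsection{A case that can be computed}\label{sec:convex}

Conditioning on the pool also yields a procedure based on convex optimization. It does not use knockoffs, and it does not gain the factor $k$.

Let $Y$ be binary, and suppose that all success probabilities below lie in $[\gamma,1-\gamma]$. Let $\cF$ be a family of at most $e^d$ responses that includes a constant one, and let $\cF_j$ consist of those that ignore feature $j$. Let $g$ be any predictor fitted on separate data, which we treat as fixed. Approximate it on the pool without using feature $j$:
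\[
\widehat f_j\in\mathop{\mathrm{argmin}}_{h\in\mathrm{conv}(\cF_j)}\ \sum_{i=1}^N\KL\big(g(\cdot\mid\U_{i,*})\,\|\,h(\cdot\mid\U_{i,*})\big),
\qquad
E_j=\prod_{i=1}^n\frac{g(\Y_i\mid\X_{i,*})}{\widehat f_j(\Y_i\mid\X_{i,*})}.
\]
This is the reverse information projection of \citet{Safe}, computed on the pool. It is a convex program in $|\cF_j|$ variables.

\begin{proposition}\label{prop:evalue}
For every $P_X$, if the true response $f$ lies in $\mathrm{conv}(\cF_j)$, then $\E[E_j]\le1$. For every $P_X$ and $f$, with $I_j=I(X_j;Y\mid X_{-j})$ the conditional mutual information,
\[
\frac1n\E\log E_j\ge I_j-\E\,\KL(f\,\|\,g)-\frac1\gamma\Big(\sqrt{\frac{I_jd}{N}}+\frac d{3N}\Big).
\]
\end{proposition}

The proof is in Appendix~\ref{app:more}. By the first claim, the e-BH procedure \citep{WR} controls the FDR for the hypotheses $f\in\mathrm{conv}(\cF_j)$. In the second, the first two terms are the growth rate guaranteed by \citet{GHL} when $P_X$ is known. The last term, which is the cost of not knowing $P_X$, is negligible once $I_j\gg d/N$.

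\section{Discussion}

Model-X inference is usually described as moving the modeling burden from the response to the features, where data are more plentiful. Our results show that the plentiful data help even when the features cannot be modeled. For a fixed statistic, unlabeled rows can be spent on the complexity of the response, and about $d/(\alpha k)$ of them per label replace full knowledge of $P_X$.

The main open question is computational. Proposition~\ref{prop:hard} rules out a general efficient algorithm, but says nothing about sparse regression. Any heuristic may be used to search for a table without affecting Theorem~\ref{thm:fdr}. The audit, however, must hold for the whole dictionary, and checking a random sample of its entries is not enough. We have also assumed that the labeled rows are a random sample of the pool, which excludes case-control designs. Finally, we have not tried to optimize the dependence on $\eps$ in \eqref{eq:N}.

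\appendix

\section{Proofs of main results}\label{app:main}

\subsection{Proof of Lemma~\ref{lem:mgf}}

Let $D=\fdp_H/q-1\ge-1$. We bound its mean by the leave-one-out argument of \citet{BCS}, and its upper tail by a supermartingale of the kind used by \citet{KR}. The lower tail of $D$ need not be small, and the third step shows that this does no harm.

\paragraph{Step 1: $\E D\le0$.}
Let $W^j$ be $W$ with its $j$th sign flipped, and let $J=\{j\in H:j\in\Sh(W^j)\}$. Since $W^j$ has the same law as $W$ for $j\in H$,
\[
\E[\fdp_H]=\E\sum_{j\in J}\frac1{|\Sh(W^j)|}.
\]
Suppose that $J\ne\emptyset$, and put $t=\min_{j\in J}T(W^j)$ and $R_\pm=\#\{l:\pm W_l\ge t\}$. Every $j\in J$ has $W_j\le-T(W^j)\le-t$. Thus every $W^j$ with $j\in J$ has $R_++1$ coordinates that are at least $t$, and $R_--1$ that are at most $-t$. The inequality in \eqref{eq:filter} holds at $t$ for one of these vectors, so it holds for all of them:
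\[
c+R_--1\le q(R_++1).
\]
Hence $T(W^j)=t$ and $|\Sh(W^j)|=R_++1$ for all $j\in J$. As $c\ge1$, we have $|J|\le R_-\le q(R_++1)$. The sum is therefore at most $q$.

\paragraph{Step 2: $\Prob(D\ge x)\le e^{-cx/2}$ for $x>0$.}
Condition on $(|W_1|,\dots,|W_p|)$. List the nonzero coordinates in $H$ by decreasing magnitude, breaking ties by index. Their signs are independent and uniform. Let $V_i^+$ and $V_i^-$ count the positive and negative signs among the first $i$, and set
\[
M_i=\exp\Big\{\frac{x}{2(1+x)}V_i^+-\frac x2V_i^-\Big\}.
\]
The inequality $e^y\le1/(1-y)$, valid for $y<1$, gives
\[
e^{x/(2+2x)}+e^{-x/2}\le\frac{2+2x}{2+x}+\frac2{2+x}=2 .
\]
So $(M_i)$ is a nonnegative supermartingale with $M_0=1$. If $D\ge x$, then $\Sh\neq\emptyset$, and for $i=\#\{j\in H:|W_j|\ge T\}$ we have
\[
V_i^+\ge(1+x)\,q|\Sh|\ge(1+x)(c+V_i^-).
\]
This forces $M_i\ge e^{cx/2}$, and Ville's maximal inequality gives the claim.

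\paragraph{Step 3.}
Write $D=D_+-D_-$, with $D_-\in[0,1]$. By convexity, $e^{-\lambda D_-}-1\le-(1-e^{-\lambda})D_-$. By Step 1, $\E D_-\ge\E D_+$. Since $e^{\lambda D}=e^{\lambda D_+}+e^{-\lambda D_-}-1$, it follows that
\[
\E e^{\lambda D}\le1+\E\big[e^{\lambda D_+}-1-\lambda D_+\big]+(\lambda-1+e^{-\lambda})\,\E D_+ .
\]
By Step 2, $cD_+$ is stochastically dominated by an exponential variable with mean $2$. Put $u=\lambda/c=\eps/7\le1/7$. The middle term is at most
\[
\frac1{1-2u}-1-2u=\frac{4u^2}{1-2u}\le6cu^2,
\]
and the last term is at most $(\lambda^2/2)(2/c)=cu^2$. Therefore $\E e^{\lambda D}\le1+7cu^2=1+\lambda\eps\le e^{\lambda\eps}$. \qed

\subsection{Two properties of pool averages}

\begin{lemma}\label{lem:pool}
Let $\phi$ and $(\phi_a)$ be bounded measurable functions of $n$ rows and their knockoffs.
\begin{enumerate}
\item[(i)] For any table computed from the pool, $\E\,\phi(\X,\Xk)=\E\,\overline\phi(\U,\Uk)$. Moreover, $\Y\sim f(\X)$ conditionally on $(\X,\Xk)$.
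\item[(ii)] Suppose that the rows of $(\U,\Uk^*)$ are i.i.d., and that $\E e^{\phi_a}\le1$ for each $a$ when $\phi_a$ is evaluated on $n$ of these rows. If $\sum_ae^{-\ell_a}\le1$, then with probability at least $1-\eta$,
\[
\overline\phi_a(\U,\Uk^*)\le\frac{\ell_a+\log(1/\eta)}B\qquad\text{for all }a.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The original rows are i.i.d., so the shuffled pool has the same law whichever permutation was used. The permutation is thus independent of $\U$, and hence of $(\U,\Uk)$. The labeled positions are therefore uniform over ordered $n$-tuples given $(\U,\Uk)$, which proves the first claim. The second holds because the table does not use the labels.

(ii) We use the blocking argument of \citet{Hoe}. For a permutation $\pi$ of the rows, let $I_1(\pi),\dots,I_B(\pi)$ be its first $B$ consecutive blocks of length $n$. Then
\[
B\,\overline\phi_a=\frac1{N!}\sum_\pi\sum_{b=1}^B\phi_a\big(\U_{I_b(\pi)},\Uk^*_{I_b(\pi)}\big).
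\]
For each $\pi$ the blocks are independent, so Jensen's inequality gives $\E e^{B\overline\phi_a}\le(\E e^{\phi_a})^B\le1$. By Markov's inequality, the $a$th bound fails with probability at most $\eta e^{-\ell_a}$. Now sum over $a$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fdr}}

Fix $a$ with $\cH(f_a)\supseteq\cH_0$, so that $\fdp_{\cH_0}\le\fdp_{\cH(f_a)}$. For probability measures $\mu,\mu'$ and bounded $h$, the variational inequality for the KL divergence states that $\E_\mu h\le\log\E_{\mu'}e^h+\KL(\mu\|\mu')$. Apply it to the laws of $\Y$ under $f$ and $f_a$, for fixed $(\x,\xk)$:
\[
\E_{\Y\sim f(\x)}\Big[\lambda\Big(\frac{\fdp_{\cH_0}}q-1-\eps\Big)\Big]\le\psi_a(\x,\xk)+\sum_{i=1}^n\KL\big(f(\cdot\mid\x_{i,*})\,\|\,f_a(\cdot\mid\x_{i,*})\big).
\]
Take expectations at $(\x,\xk)=(\X,\Xk)$. By Lemma~\ref{lem:pool}(i) and \eqref{eq:audit},
\[
\lambda\Big(\frac{\fdr}q-1-\eps\Big)\le\frac{\ell_a+\log(1/\eta)}B+n\,\E\,\KL(f\,\|\,f_a).
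\]
Take the infimum over $a$ and divide by $\lambda=\eps c/7$. No property of the set $\cH_0$ was used. \qed

\subsection{Proof of Theorem~\ref{thm:power}}

(a) Let $(\X,\Xk^*)$ be $n$ i.i.d.\ rows with exact knockoffs, and let $\Y\sim f_a(\X)$. Swapping any columns in $\cH(f_a)$ with their knockoffs preserves the law of $(\X,\Xk^*)$. It also leaves $f_a(\X)$ unchanged, so it preserves the law of $(\X,\Xk^*,\Y)$. By the flip-sign property, $W$ satisfies the hypothesis of Lemma~\ref{lem:mgf} with $H=\cH(f_a)$. Hence $\E e^{\psi_a(\X,\Xk^*)}\le1$, and Lemma~\ref{lem:pool}(ii) shows that $\Uk^*$ passes with probability at least $1-\eta$. On that event it is one of the tables over which $\Psi$ is maximized.

(b) Since $0\le\Psi_\nu\le1$, part (a) gives $\E\Psi_\nu(\U,\Uk)\ge\E\Psi_\nu(\U,\Uk^*)-\eta$. By Lemma~\ref{lem:pool}(i), these two expectations are the two average powers.

(c) Let $\phi_g(\x,\xk)=\Prob_{\Y\sim g(\x)}(\tpp<t_g)$, and take $\Psi=-\max_{g\in\mathcal G}\overline\phi_g$. Convexity gives $e^{\tau\phi_g}\le1+(e^\tau-1)\phi_g$, so $\E e^{\tau\phi_g}\le2$ under exact knockoffs. Apply Lemma~\ref{lem:pool}(ii) to the functions $\tau\phi_g-\log2$, each with code length $d$, and combine with (a). With probability at least $1-2\eta$,
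\[
\max_g\overline\phi_g(\U,\Uk)\le\max_g\overline\phi_g(\U,\Uk^*)\le\frac1\tau\Big(\log2+\frac{d+\log(1/\eta)}B\Big).
\]
Take expectations and use Lemma~\ref{lem:pool}(i). \qed

\subsection{Proof of Corollary~\ref{cor:main}}

Fix a vector $W$. Suppose that knockoff+ at level $\alpha$ selects $R\ge\eps k$ features, at threshold $t$. Then
\[
c+\#\{j:W_j\le-t\}\le\eps^2\alpha k+\alpha R\le(1+\eps)\alpha R=qR,
\]
so the filter with parameters $(q,c)$ selects all of them. If instead $R<\eps k$, then knockoff+ has $\tpp<\eps$. With exact knockoffs, changing the filter therefore loses at most $\eps$ in power. Theorem~\ref{thm:power}(b) loses a further $\eps/2$, which leaves $\eps/2$ for the optimization tolerance. This proves (i).

For (ii), the assumption gives $7\kappa/(\eps c)\le\eps$. By Theorem~\ref{thm:fdr},
\[
\fdr\le(1+\eps)(1+2\eps)\alpha\le(1+5\eps)\alpha.
\]
A member of the dictionary has $\kappa\le(d+\log(2/\eps))/B$, which gives \eqref{eq:N}. \qed

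\section{Additional proofs}\label{app:more}

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{The design.}
Partition $\{1,\dots,k\}$ into nonempty clusters $J_1,\dots,J_w$, each of size at most $v$. There are $k$ \emph{lead} features $X_1,\dots,X_k$, and each cluster $b$ has $m$ \emph{background} features $Z_{b,1},\dots,Z_{b,m}$. The integers $v,w,m$ are chosen at the end.

Under $P_0$, a row first draws $G\in\{0,1,\dots,k\}$, with $\Prob(G=j)=12/n$ for each $j\ge1$. If $G=j\in J_b$, then $X_j,Z_{b,1},\dots,Z_{b,m}$ are independent uniform signs, and all other features are zero. If $G=0$, all features are zero. The response $g$ has mean $\sum_jX_j$.

\paragraph{Exact knockoffs succeed.}
Keep the zero pattern of each row and redraw its signs. This is an exact mechanism. Let $W_j=(\X_j-\Xk_j)^\top\Y$ for lead features, and $W_j=0$ for all others.

Suppose that $\X_j$ and $\Xk_j$ differ in $h$ rows, so that $h\sim\mathrm{Bin}(n,6/n)$. Given $h$, we have $W_j/2\sim\mathcal N(h,h\sigma^2)$. Hence
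\[
\Prob(W_j<0)\le\Phi(-1/\sigma)\le\alpha/400,\qquad\Prob(W_j\le0)\le e^{-6}+1/400<0.005 .
\]
By Markov's inequality, with probability at least $0.94$ there are at least $0.9k$ positive statistics and at most $\alpha k/4$ negative ones. Since $1+\alpha k/4\le0.9\alpha k$, knockoff+ then selects all the positive ones. Its power is at least $0.94\cdot0.9>0.84$.

\paragraph{Confounded versions.}
For $\mathcal T\subseteq\{1,\dots,w\}$ and $a\in\{1,\dots,m\}^{\mathcal T}$, put $J=\bigcup_{b\in\mathcal T}J_b$. Let $f_{\mathcal T,a}\in\mathcal L_{p,k}$ have mean
\[
\sum_{j\notin J}X_j+\sum_{b\in\mathcal T}Z_{b,a_b}.
\]
The features in $J$ are null for this response. Let $P_{\mathcal T,a}$ be the same as $P_0$, except that $X_G$ is set equal to $Z_{b,a_b}$ whenever $G\in J_b$ with $b\in\mathcal T$.

On the support of $P_{\mathcal T,a}$, the responses $f_{\mathcal T,a}$ and $g$ coincide. So, with $a$ uniformly distributed, the likelihood ratio of the whole data set relative to $(P_0,g)$ is
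\[
\Lambda=\prod_{b\in\mathcal T}\frac{2^{h_b}K_b}{m}.
\]
Here $h_b$ is the number of the $N$ rows with $G\in J_b$, and $K_b$ counts the indices $l$ for which $Z_{b,l}=X_G$ in all of those rows.

Write $\E_0$ and $\Prob_0$ for $(P_0,g)$. Given the values of $G$, the $K_b$ are independent $\mathrm{Bin}(m,2^{-h_b})$ variables. Also, for $S\subseteq\mathcal T$,
\[
\E_0\prod_{b\in S}2^{h_b}\le\big(1+12v|S|/n\big)^N\le e^{12v|S|N/n}.
\]
Therefore $\E_0\Lambda=1$ and, expanding the product,
\[
\E_0\Lambda^2\le\E_0\prod_{b\in\mathcal T}\Big(1+\frac{2^{h_b}}m\Big)\le\Big(1+\frac{e^{12vN/n}}m\Big)^{|\mathcal T|}.
\]
Suppose that
\begin{equation}\label{eq:m}
m\ge64\,|\mathcal T|\,e^{12vN/n}.
\end{equation}
Then $\Lambda$ has variance at most $e^{1/64}-1\le1/32$, and Chebyshev's inequality gives $\Prob_0(\Lambda<1/2)\le1/8$.

\paragraph{Consequences for the FDR.}
Fix a procedure. Let $F$ be its largest FDR among $(P_0,g)$ and the confounded versions in use. Let $A=|\Sh\cap J|$, and let $A'$ be the number of selected features that are not lead features. Then
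\[
F\ge\E_0\frac{A'}{|\Sh|\vee1},\qquad F\ge\E_0\frac{\Lambda A}{|\Sh|\vee1}.
\]
Since $|\Sh|\le k+A'$ and $A\le k$, we have $(A+A')/(|\Sh|\vee1)\ge A/k$. Adding the first inequality to twice the second gives
\begin{equation}\label{eq:3F}
3F\ge\frac1k\E_0\big[A\,\mathbf 1\{\Lambda\ge1/2\}\big]\ge\frac1k\Big(\E_0|\Sh\cap J|-\frac{|J|}8\Big).
\end{equation}

\paragraph{Part (a).}
Take
\[
v=\min\Big\{k,\Big\lfloor\frac{nd}{24N}\Big\rfloor\Big\}\ge1,\qquad w=\lceil k/v\rceil,\qquad m=\lceil64e^{d/2}\rceil.
\]
Let $\cF$ consist of $g$ and all $f_{\mathcal T,a}$ with $|\mathcal T|=1$. Then \eqref{eq:m} holds, and $|\cF|=1+wm\le66ke^{d/2}\le e^d$. Sum \eqref{eq:3F} over the $w$ clusters. If the power at $(P_0,g)$ is at least $1/2$, this gives $3wF\ge1/2-1/8$. Hence
\[
F\ge\frac1{8w}\ge\frac v{16k}\ge\frac1{16}\min\Big\{1,\frac{nd}{48Nk}\Big\}.
\]

\paragraph{Part (b).}
Take $v=1$, $w=k$, $\mathcal T=\{1,\dots,k\}$ and $m=\lfloor p/k\rfloor-1$, and set any remaining features to zero. The assumption says that $p\ge66k^2e^{12N/n}$, so \eqref{eq:m} holds. Now $J$ contains all lead features, and \eqref{eq:3F} gives $3F\ge3/8$. \qed

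\medskip
The bounds do not rest on a failure of identifiability. Replace $P_{\mathcal T,a}$ by $(1-\delta)P_{\mathcal T,a}+\delta P_0$. Then the features that are conditionally independent of $Y$ are exactly those with zero coefficients, and the law of the data changes by at most $N\delta$ in total variation. Letting $\delta\to0$ gives the same lower bounds on the suprema.

\subsection{Proof of Proposition~\ref{prop:hard}}

Let $k=\lceil1/\alpha\rceil$. If one-way functions exist, there are efficiently computable functions $F_\theta:\{\pm1\}^n\to\{\pm1\}^k$, indexed by $\theta\in\{0,1\}^n$, such that no polynomial-time algorithm with query access distinguishes $F_\theta$, for uniform $\theta$, from a uniformly random function with non-negligible advantage \citep{GGM,HILL}.

Write a row as $(X_1,\dots,X_k,Z)$, with $Z\in\{\pm1\}^n$. Let $P_0$ be uniform, and let $g$ set $Y=\sum_jX_j$. An independent copy of the row is an exact knockoff. Take $W_j=(\X_j-\Xk_j)^\top\Y$ for $j\le k$ and $W_j=0$ otherwise. By the law of large numbers, knockoff+ selects all $k$ non-null features with probability tending to one.

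Let $f_\theta$ set $Y=\sum_jF_\theta(Z)_j$. Under $P_\theta$, let $Z$ be uniform and $(X_1,\dots,X_k)=F_\theta(Z)$. If $F_\theta$ were a uniformly random function, the data from $(P_\theta,f_\theta)$ would be within $N^22^{-n}$ in total variation of the data from $(P_0,g)$.

Let $A$ count the selected features among $X_1,\dots,X_k$, and let $A'$ count the others. The first group is null under $f_\theta$, and the second under $g$. For a polynomial-time procedure, pseudorandomness shows that the FDR at $(P_\theta,f_\theta)$, averaged over $\theta$, is at least $\E_0[A/(|\Sh|\vee1)]-o(1)$. The FDR at $(P_0,g)$ is $\E_0[A'/(|\Sh|\vee1)]$. The two add up to at least $\Prob_0(\Sh\ne\emptyset)-o(1)\ge1/2-o(1)$. \qed

\subsection{Proof of Corollary~\ref{cor:glm}}

Let the dictionary contain the responses whose coefficient vectors have at most $s$ nonzero entries, each of the form $i/\sqrt N$ for an integer $|i|\le\lceil M\sqrt N\rceil$. All code lengths can be taken to be $s\log(1+2L\lceil M\sqrt N\rceil)$.

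Given $\beta$, round its coordinates to this grid independently and without bias. The resulting $\beta'$ keeps all zeros of $\beta$, so its response ignores every null feature. At each $x$, the two linear predictors have mean squared difference at most $s/(4N)$. A difference $\Delta$ in the predictor gives a KL divergence of $\Delta^2/(2\sigma^2)$ in the Gaussian model, and at most $\Delta^2/8$ in the logistic model. Thus some outcome of the rounding has $\E\,\KL\le C's/N$, with $C'$ depending only on $\sigma$. Since $1/B\le2n/N$,
\[
\kappa\le C''\,\frac{ns}N\log\frac{2LN}\eps ,
\]
with $C''$ depending only on $M$ and $\sigma$. Apply Corollary~\ref{cor:main}, with $C=7C''$. \qed

\subsection{Proof of Proposition~\ref{prop:evalue}}

Suppose that $f\in\mathrm{conv}(\cF_j)$, and put
\[
a_i=\sum_{y}f(y\mid\U_{i,*})\,\frac{g(y\mid\U_{i,*})}{\widehat f_j(y\mid\U_{i,*})}.
\]
The derivative of the objective at $\widehat f_j$ in the direction $f-\widehat f_j$ is $N-\sum_ia_i$, and it is nonnegative by optimality. Given the pool, the labeled positions are uniform. So $\E[E_j\mid\U]$ is the average of $\prod_{i\in I}a_i$ over the $n$-subsets $I$. By Maclaurin's inequality, this is at most $(N^{-1}\sum_ia_i)^n\le1$.

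For the second claim, identify a response with its success probability, and let $\bar f=\E[f(X)\mid X_{-j}]$. Then $I_j=\E\,\KL(f\|\bar f)$. For any response $h$, the inequality $\log z\ge1-1/z$ gives, pointwise in $x$,
\[
\KL(f\|h)\ge\KL(f\|\bar f)-r_h,\qquad r_h=(f-\bar f)\Big(\frac h{\bar f}-\frac{1-h}{1-\bar f}\Big).
\]
Take $h=\widehat f_j$. Since $r_h$ is affine in $h$, averaging over the labeled positions yields
\[
\frac1n\E\log E_j\ge I_j-\E\,\KL(f\|g)-\E\max_{h\in\cF_j}\frac1N\sum_{i=1}^Nr_h(\U_{i,*}).
\]
For $h\in\cF_j$, the variable $r_h(X)$ has mean zero given $X_{-j}$, and $|r_h|\le|f-\bar f|/\gamma\le1/\gamma$. By Pinsker's inequality, its variance is at most $I_j/(2\gamma^2)$. The maximal form of Bernstein's inequality \citep[Chapter~2]{BLM} bounds the last expectation by $\gamma^{-1}\big(\sqrt{I_jd/N}+d/(3N)\big)$. \qed

\end{document}
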